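# Prescribing the Levels at Which Polyhedral Lift-and-Project Relaxations of the Stable Set Polytope Differ

Claude

*Autonomous unpublished manuscript*

**Abstract**

Au and Tunçel found graphs for which two iterations of the Lovász–Schrijver operators $N_0$ and $N$, started from the fractional stable set polytope, give different relaxations. We determine all sets of levels at which these two sequences of relaxations can differ: they are exactly the finite subsets of $\{2,3,\ldots\}$. Each such set is realized by a connected perfect graph. For this graph, the $N_0$, $N$ and Sherali–Adams relaxations are pairwise distinct at the prescribed levels and coincide at all others. In particular, the sequences can first separate arbitrarily late, and they can separate and meet again arbitrarily many times before they reach the stable set polytope.

**Keywords:** stable set problem, lift-and-project, Sherali–Adams hierarchy, perfect graphs
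**AMS Subject Classification:** 90C10, 90C27, 05C17

## 1 Introduction

Lift-and-project methods turn a linear relaxation of a 0,1 program into a nested sequence of relaxations that ends at the integer hull. Two such methods are usually compared by the number of steps they need. A finer comparison asks at which steps they produce the same polytope. We carry out this comparison for the stable set problem.

For a graph $G$, let $\mathrm{STAB}(G)$ be its stable set polytope and let

$$\mathrm{FRAC}(G):=\{x\in[0,1]^{V(G)} : x_a+x_b\le 1 \text{ for all } ab\in E(G)\}.$$

For a polytope $P\subseteq[0,1]^n$, put $K(P):=\{(\lambda,\lambda x):\lambda\ge0,\ x\in P\}$, with the extra coordinate indexed by $0$. Following Lovász and Schrijver [8], a point $x$ belongs to $N_0(P)$ if some matrix $Y$ satisfies

$$Ye_0=Y^Te_0=\operatorname{diag}(Y)=(1,x),\qquad Ye_i,\ Y(e_0-e_i)\in K(P)\quad(1\le i\le n).$$

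It belongs to $N(P)$ if $Y$ can be chosen symmetric. We write $N_0^j(G)$ and $N^j(G)$ for the $j$th iterates of these operators on $\mathrm{FRAC}(G)$.

We also use the Sherali–Adams relaxation $\mathrm{SA}^j(G)$ [9]. Consider polynomials in variables $t_i$, $i\in V(G)$, modulo the relations $t_i^2=t_i$, and call $t_i$ and $1-t_i$ *literals*. Then $x\in\mathrm{SA}^j(G)$ if there is a linear functional $\mathcal L$ with

$$\mathcal L(1)=1,\qquad \mathcal L(t_i)=x_i,\qquad \mathcal L(\pi h)\ge0.$$

Here $\pi$ ranges over products of at most $j$ literals, and $h$ is a literal or $1-t_a-t_b$ with $ab\in E(G)$. It is known (see [6, 8]) that

$$\mathrm{STAB}(G)\subseteq \mathrm{SA}^j(G)\subseteq N^j(G)\subseteq N_0^j(G),\tag{1}$$

with equality throughout when $j\ge|V(G)|$. The three relaxations also agree for $j=0$ and $j=1$. Indeed $\mathrm{SA}^1(G)=N(G)$, and both $N(G)$ and $N_0(G)$ are the odd-cycle polytope [8]. Thus

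$$\mathcal D(G):=\{j : N^j(G)\ne N_0^j(G)\}$$

is a finite subset of $\{2,3,\ldots\}$.

Goemans and Tunçel [5] gave conditions under which $N_0$ and $N$ agree, and showed that $\mathcal D(G)$ is empty for complete graphs. The $N$-$N_0$ Conjecture of Lipták and Tunçel [7] asserted that it is always empty. Au and Tunçel [2] (see also [1]) refuted this with seven-node graphs for which $2\in\mathcal D(G)$. One of these graphs is perfect, and its two sequences meet again at level three, where both reach $\mathrm{STAB}(G)$. Au and Tunçel went on to define the gap

$$g_j(G):=\min\{\beta:\beta N^j(G)\supseteq N_0^j(G)\},$$

which exceeds one exactly when $j\in\mathcal D(G)$. They asked for characterizations of this gap, also for other operators. For further comparisons of operators and of their ranks, see [3, 4, 6].

One might expect agreement at the first few levels to force agreement at all levels. One might also expect an advantage of $N$, once gained, to last until $N_0$ reaches the integer hull. We show that both expectations fail, and that $\mathcal D(G)$ obeys no restriction beyond the one above.

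**Theorem 1.** *For every finite set $S\subseteq\{2,3,\ldots\}$, there is a connected perfect graph $G$ with $1+4\sum_{k\in S}k$ nodes such that*

$$\mathrm{SA}^j(G)\subsetneq N^j(G)\subsetneq N_0^j(G)\quad\text{for } j\in S,$$

$$\mathrm{SA}^j(G)= N^j(G)= N_0^j(G)\quad\text{for } j\notin S.$$

The strict inclusions have short certificates, one of which extends the certificate in [2]. Most of the work goes into the equalities. We know of no earlier example in which the $N_0$ and $N$ sequences were shown to agree at level two and differ later, or to meet again before reaching $\mathrm{STAB}(G)$.

## 2 Preliminaries

We write $x(T):=\sum_{i\in T}x_i$, and we use $T+i$ and $T-i$ for adding and removing an element. The bracket $[\cdot]$ equals $1$ if the enclosed statement holds and $0$ otherwise.

The first lemma reduces Theorem 1 to one-element sets $S$. It is the usual gluing by conditional independence; compare the results on ranks and clique cutsets in [7].

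**Lemma 2.** *Let $G$ be the union of graphs $G'$ and $G''$ that have exactly one node $w$ in common. Let $R$ be one of $N_0$, $N$, $\mathrm{SA}$. Then $x\in R^j(G)$ if and only if the restrictions of $x$ belong to $R^j(G')$ and $R^j(G'')$.*

*Proof.* Necessity follows by restricting certificates. For sufficiency we may assume $0<x_w<1$, since we can move $x$ slightly towards $e_w/2$ and pass to the limit.

For $N_0$ and $N$ we use induction on $j$, the case $j=0$ being clear. Let $Y',Y''$ certify the two restrictions. For $i\in V(G')-w$, extend column $i$ of $Y'$ to $G''$ by

$$\frac{Y'_{wi}}{x_w}\,Y''e_w+\frac{x_i-Y'_{wi}}{1-x_w}\,Y''(e_0-e_w).$$

This agrees with $Y'e_i$ in coordinates $0$ and $w$. Both coefficients lie in $[0,1]$, so this vector and its difference from $Y''e_0$ belong to $K(R^{j-1}(G''))$. Extend the columns of $Y''$ in the same way. By induction the resulting matrix certifies $x$, and it is symmetric if $Y'$ and $Y''$ are.

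For $\mathrm{SA}$, let $\mathcal L',\mathcal L''$ be the two functionals. For polynomials $f',f''$ in the variables of $G',G''$, set

$$\mathcal L(f'f''):=\sum_{\varepsilon\in\{t_w,\,1-t_w\}}\frac{\mathcal L'(\varepsilon f')\,\mathcal L''(\varepsilon f'')}{\mathcal L'(\varepsilon)}.$$

This is well defined and extends both functionals. Consider a constraint $\pi h$ with $h$ coming from $G'$, say. Write $\pi=\pi'\pi''$, where $\pi''$ collects the literals outside $G'$. If $\pi''=1$, then $\mathcal L(\pi h)=\mathcal L'(\pi h)\ge0$. Otherwise $\varepsilon\pi'$ has at most $j$ literals and $\varepsilon\pi''$ has at most $j+1$. Hence $\mathcal L'(\varepsilon\pi'h)$ and $\mathcal L''(\varepsilon\pi'')$ are both nonnegative. □

From here to the end of Section 3, $G$ is the complement of a triangle-free graph $H=(V,E)$. **Edges, neighbours, degrees and independent sets refer to $H$ unless $G$ is named.** Thus an independent set is a clique of $G$. We write $\Gamma(w)$ for the neighbours of $w$, $\delta(w)$ for the edges at $w$, and $E[T]$ for the edges inside $T$.

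The next two statements specialize standard facts to this setting.

**Lemma 3.** *Let $(x_0,x)\in K(N_0^j(G))$.*

(i) *Every independent set $Q$ with $|Q|\le j+2$ satisfies $x(Q)\le x_0$.*

(ii) *Let $j\ge1$ and $w\in V$. There is a vector $y\ge0$ supported on $\Gamma(w)$, in which any $j+1$ or fewer entries sum to at most $x_w$, such that*
$$(x_0-x_w,\ x-x_we_w-y)\in K(N_0^{j-1}(G)).$$

We refer to an application of (ii) as *branching at $w$*.

*Proof.* We use induction on $j$. For $j=0$, part (i) is the definition of $\mathrm{FRAC}(G)$. For $j\ge1$, the edge inequalities of $G$ force column $w$ of a certificate to have the form $(x_w,\ x_we_w+y)$ with $y$ supported on $\Gamma(w)$. The set $\Gamma(w)$ is independent, so (i) at level $j-1$ gives (ii). Branching at a node $w\in Q$ then gives $x(Q-w)\le x_0-x_w$. □

**Proposition 4.** *Let $j\ge1$. Then $(x_0,x)\in K(\mathrm{SA}^j(G))$ if and only if some $\xi\in\mathbb R_+^E$ satisfies*

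$$x(T)-\xi(E[T])\le x_0\qquad\text{for all } T\subseteq V,\ |T|\le j+2,\tag{2}$$

$$\xi(F)\le x_w\qquad\text{for all } w\in V,\ F\subseteq\delta(w),\ |F|\le j+1.\tag{3}$$

*Proof.* We may take $x_0=1$. Given $\xi$, set $\mathcal L(t_at_b):=\xi_{ab}$ for $ab\in E$, and let $\mathcal L$ vanish on all other monomials of degree at least two. On the variables of a set $T$ with $|T|\le j+2$, this functional is the expectation for a probability distribution on the stable sets of $G[T]$. An edge $e\in E[T]$ has probability $\xi_e$, a singleton $w$ has probability $x_w-\xi(\delta(w)\cap E[T])$, and the empty set has probability $1-x(T)+\xi(E[T])$. Each product $\pi h$ involves at most $j+2$ variables, so $\mathcal L(\pi h)\ge0$.

Conversely, let $\mathcal L$ be given and put $\xi_{ab}:=\mathcal L(t_at_b)\ge 0$. Since $t_a(1-t_a-t_b)=-t_at_b$, the functional vanishes on every monomial of degree at most $j+1$ that contains an edge of $G$. This includes all monomials of degree $3,\ldots,j+1$. Consider the products

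$$\prod_{i\in T}(1-t_i)\qquad\text{and}\qquad t_w\prod_{wi\in F}(1-t_i).$$

If $|T|\ge3$, respectively $|F|\ge2$, replace two factors $(1-t_a)(1-t_b)$ with $ab\in E(G)$ by $1-t_a-t_b$. Applying $\mathcal L$ gives (2) and (3). □

We call $s_i:=x_i-\xi(\delta(i))$ the *surplus* of node $i$. Condition (3) holds at every node of nonnegative surplus, and

$$x(T)-\xi(E[T])=\xi(\{e\in E: e\cap T\neq\emptyset\})+s(T).\tag{4}$$

## 3 Counter-examples at a single level

Fix $k\ge2$. Let $H_k$ be the tree formed by a path

$$u=p_0,\ p_1,\ \ldots,\ p_{2k}=v,$$

a set $L_u$ of $k$ leaves attached to $u$, and a set $L_v$ of $k$ leaves attached to $v$. Its complement $G_k$ has $4k+1$ nodes and is connected. It is perfect, being the complement of a bipartite graph.

**Theorem 5.** *We have $\mathrm{SA}^k(G_k)\subsetneq N^k(G_k)\subsetneq N_0^k(G_k)$, and $\mathrm{SA}^j(G_k)=N^j(G_k)=N_0^j(G_k)$ for every $j\ne k$.*

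We use the notation

$$I^\circ:=\{p_1,p_3,\ldots,p_{2k-1}\},\qquad J^\circ:=\{p_2,p_4,\ldots,p_{2k-2}\},$$

$$I:=I^\circ\cup L_u\cup L_v,\qquad J:=J^\circ+u+v,\qquad W:=V-u-v.$$

The sets $I$ and $J$ are the colour classes of $H_k$, with $|I|=3k$ and $|J|=k+1$. Every statement about $u$ has a mirror image about $v$, obtained by reversing the path.

### 3.1 Separation at level $k$

Let $E^*$ consist of the $2k$ leaf edges and the edges $p_1p_2,p_3p_4,\ldots,p_{2k-1}p_{2k}$. We need the following observation:

$$\text{a set of at most } k+2 \text{ nodes that meets every edge of } E^* \text{ contains } v.\tag{5}$$

Indeed, otherwise it would contain $L_v$ and also meet $k+1$ disjoint edges that avoid $L_v$. This requires $2k+1>k+2$ nodes.

**Claim 6.** *The inequality $x(I)+(3k-1)\,x(J)\le 3k$ is valid for $N^k(G_k)$ but not for $N_0^k(G_k)$.*

*Proof.* The derivation follows the pattern of the certificate in [2, Claim 5]. Let $Y$ be a symmetric certificate for $x\in N^k(G_k)$. The set $J$ and all neighbourhoods are independent and have at most $k+1$ nodes. Lemma 3(i) at level $k-1$ therefore gives

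$$x(J)-\sum_{w\in J}Y_{wi}\le 1-x_i\quad(i\in I),\qquad \sum_{i\in I}Y_{iw}\le x_w\quad(w\in J).$$

By symmetry of $Y$, these add up to the stated inequality.

Now put $x_0:=3k-1$, $x_u:=x_v:=k$, and $x_i:=1$ for $i\in W$. Then $x(J)=x_0$ and $x(I)=x_0+1$, so $x/x_0$ violates the inequality. We construct a certificate for $N_0$ one column at a time.

Let $\xi$ be the incidence vector of $E^*$. The surplus is $-1$ at $v$ and $0$ elsewhere. By (4) and (5),

$$x(T)-\xi(E[T])\le 3k-1\qquad\text{whenever }|T|\le k+2.\tag{6}$$

For $w\notin\Gamma(v)+v$, take as column $w$ the vector

$$\Big(x_w,\ x_we_w+\sum_{i\in\Gamma(w)}\xi_{wi}e_i\Big)\in K(\mathrm{STAB}(G_k)).$$

Let $(x_0',x')$ be its difference from $(x_0,x)$, and let $\xi'$ be $\xi$ with the edges at $w$ set to zero. We check Proposition 4 at level $k-1$. Condition (2) for $T$ is (6) for $T+w$. Condition (3) holds at $v$ because $x'_v=k$, and all other surpluses are zero. Hence $(x_0',x')\in K(N_0^{k-1}(G_k))$ by (1).

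The sets $\Gamma(u)+u$ and $\Gamma(v)+v$ are disjoint, so the mirror image of this construction supplies the remaining columns. □

**Claim 7.** *The inequality $x(I)+2k\,x(J)\le 2k+1$ is valid for $\mathrm{SA}^k(G_k)$ but not for $N^k(G_k)$.*

*Proof.* For validity, add (2) for $T=I^\circ+u+v$ and for the $2k$ sets $T=J+\ell$, where $\ell$ is a leaf. Then add (3) for $F=\delta(u)$ and $F=\delta(v)$.

Let $m:=6k$, $x_0:=m|E|+1$ and $x_i:=m\deg(i)+[i\in I]$. Then $x(J)=x_0-1$ and $x(I)=x_0+3k-1$. Since $k\ge2$, the point $x/x_0$ violates the inequality.

Consider the symmetric matrix whose zeroth column and diagonal are $(x_0,x)$, with entry $m$ on each edge of $H_k$ and zeros elsewhere. Its column $w$ lies in $K(\mathrm{STAB}(G_k))$. The difference $(x_0',x')$ between columns $0$ and $w$ is given by

$$x_0'=m|E(H_k-w)|+[w\in J],\qquad x'_w=0,\qquad x_i'=m\deg_{H_k-w}(i)+[i\in I]\quad(i\neq w).$$

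By (1), it suffices to verify Proposition 4 for this vector at level $k-1$.

In each component of $H_k-w$ that has a node of degree $k+1$, choose one such node as its *root*. Every root is $u$ or $v$. Let $n_\rho$ be the number of nodes of $I$ in the component of the root $\rho$. Let $I'$ be the set of nodes of $I$ in components without a root.

Start with $\xi=m$ on the edges of $H_k-w$ and $\xi=0$ on $\delta(w)$. For each $i\in I$ in a rooted component, add $+1,-1,\ldots,+1$ along the path from $i$ to its root. Every edge of $H_k-w$ retains weight at least $3k$. The surplus is $-n_\rho\ge-3k$ at a root $\rho$, is $1$ on $I'$, and is $0$ elsewhere. Condition (3) follows, because a set of at most $k$ edges at a root omits one of its edges.

For $|T|\le k+1$, formula (4) gives

$$x'(T)-\xi(E[T])=m|E(H_k-w)|+\sum_{\rho\notin T}n_\rho+|T\cap I'|-\xi(\{e:e\cap T=\emptyset\}).$$

The two middle terms total at most $3k$. So (2) holds if $T$ misses an edge of $H_k-w$.

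Otherwise $T+w$ meets every edge of $H_k$. By (5) and its mirror image it contains $u$ and $v$, so $T$ contains all roots. It remains to show $|T\cap I'|\le[w\in J]$. Up to symmetry, $I'$ is nonempty only for $w\in\{u,p_1\}$, and then $I'=L_u$. The set $T+w$ contains $u$, $v$, and an end of each of the $k-1$ edges $p_2p_3,p_4p_5,\ldots,p_{2k-2}p_{2k-1}$. It has at most one further node, and this node is $p_1$ if $w=p_1$. This gives the required bound. □

### 3.2 A reduction for the other levels

For the rest of Section 3, fix $j\ge2$ with $j\ne k$ and a point $x\in N_0^j(G_k)$. We must show that $x\in\mathrm{SA}^j(G_k)$. The first step is to reduce the choice of $\xi$ to the edges at $u$ and $v$.

Let $\mathcal Q_r$ be the family of independent subsets of $W$ with at most $r$ nodes. A vector $y\ge0$ supported on $\Gamma(u)$ is *admissible* if any $j+1$ or fewer of its entries sum to at most $x_u$. Admissible vectors $z$ on $\Gamma(v)$ are defined in the same way. Consider the conditions

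$$x_u+(x-y)(Q)\le1\qquad(Q\in\mathcal Q_{j+1}),\tag{7}$$

$$x_v+(x-z)(Q)\le1\qquad(Q\in\mathcal Q_{j+1}),\tag{8}$$

$$x_u+x_v+(x-y-z)(Q)\le1\qquad(Q\in\mathcal Q_{j}).\tag{9}$$

**Lemma 8.** *If admissible vectors $y,z$ satisfy (7)–(9), then $x\in\mathrm{SA}^j(G_k)$.*

*Proof.* The supports of $y$ and $z$ are disjoint, and each $\mathcal Q_r$ is closed under taking subsets. We may therefore truncate and assume $y,z\le x$. Define $\xi$ on $\delta(u)$ by $y$ and on $\delta(v)$ by $z$.

On the edges of the path $p_1,\ldots,p_{2k-1}$, choose $\xi\ge0$ of maximum total weight subject to $\xi(\delta(p_i))\le x_{p_i}$ for $1\le i\le 2k-1$. The path is bipartite, so the dual linear program has an optimal solution given by a node cover $X$ of this path. By complementary slackness, nodes of $X$ have surplus zero, and edges inside $X$ have weight zero. Condition (3) holds by construction.

Put $f(T):=x(T)-\xi(E[T])$. Among the sets of at most $j+2$ nodes that maximize $f$, choose $T$ with $|T\cap X|$ smallest. Suppose that $T\cap W$ contains an edge $ab$, say with $b\in X$. Let $c$ be the other neighbour of $b$. Then

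$$f(T)-f(T-b)=[c\notin T]\,\xi_{bc}.$$

By the choice of $T$ this is positive, so $c\notin T$ and $c\notin X$. There are at most $j+1$ edges from $c$ to $T$, because $a$ is not adjacent to $c$. Applying (3) to these edges gives

$$f(T-b+c)\ge f(T-b)+\xi_{bc}=f(T),$$

which contradicts the choice of $T$.

So $T\cap W$ is independent. Depending on $T\cap\{u,v\}$, the bound $f(T)\le1$ is now Lemma 3(i) or one of (7)–(9). □

Next we restrict $y$ to a one-parameter family by water-filling on the leaves. We compare leaves by their $x$-values. For $\alpha\in[0,1]$, let $\sigma_r(\alpha)$ be the sum of the $r$ largest numbers $\max\{x_\ell-\alpha,0\}$ with $\ell\in L_u$, or of all of them if $r\ge k$. Let $\alpha_0$ be the least $\alpha\ge0$ with $\sigma_{j+1}(\alpha)\le x_u$. For $\alpha\in[\alpha_0,1]$ define the admissible vector $y^\alpha$ by

$$y^\alpha_\ell:=\max\{x_\ell-\alpha,0\}\quad(\ell\in L_u),\qquad y^\alpha_{p_1}:=x_u-\sigma_j(\alpha).$$

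Thus $(x-y^\alpha)_\ell=\min\{x_\ell,\alpha\}$ on $L_u$.

For $Q\in\mathcal Q_{j+1}$, the function $\alpha\mapsto(x-y^\alpha)(Q)$ is continuous and piecewise linear, with right derivative

$$|\{\ell\in Q\cap L_u:x_\ell>\alpha\}|-[p_1\in Q]\,\min\big\{j,\ |\{\ell\in L_u:x_\ell>\alpha\}|\big\}.$$

This gives two monotonicity properties.

**(M1)** If $p_1\notin Q$, the function is nondecreasing. It is constant if $Q$ also avoids $L_u$.

**(M2)** If $p_1\in Q$, the function is nonincreasing. It equals $x(Q)-x_u$ at each $\alpha$ for which $Q$ contains all $\ell\in L_u$ with $x_\ell>\alpha$.

For an admissible $y$, let $\alpha(y)$ be the least $\alpha\in[\alpha_0,1]$ with $y^\alpha_{p_1}\ge y_{p_1}$. Define $\beta_0$, $z^\beta$ and $\beta(z)$ at $v$ by symmetry.

**Lemma 9.** *Let $y$ be admissible, and let $Q\subseteq W$ be independent with $|Q\cap L_u|\le j$. There is a set $Q'$ that agrees with $Q$ outside $L_u$ such that $|Q'|\le|Q|$ and*

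$$(x-y^{\alpha(y)})(Q)\le(x-y)(Q').$$

*Proof.* Put $\alpha:=\alpha(y)$ and $d:=|Q\cap L_u|$. Since $y^\alpha_{p_1}\ge y_{p_1}$, only the leaves need attention. If $\alpha=0$, take $Q':=Q\setminus L_u$.

If $\alpha>0$, minimality gives $\sigma_{j+1}(\alpha)=x_u$ or $\sigma_j(\alpha)=x_u-y_{p_1}$. So for some $r\in\{j,j+1\}$, any $r$ or fewer entries of $y$ on $L_u$ sum to at most $\sigma_r(\alpha)$. Let $\Lambda$ consist of the $r$ largest leaves in $L_u$ with $x_\ell>\alpha$, or of all such leaves if there are fewer. Then $y(\Lambda)\le\sigma_r(\alpha)=y^\alpha(\Lambda)$, so $(x-y)(\Lambda)\ge\alpha|\Lambda|$.

If $d\le|\Lambda|$, some $d$ leaves of $\Lambda$ have $(x-y)$-weight at least $d\alpha$, and we use them in $Q'$. If $d>|\Lambda|$, we use the set $\Lambda'$ of the $d$ largest leaves in $L_u$. It maximizes the $(x-y^\alpha)$-weight among $d$-subsets of $L_u$, and $y(\Lambda')\le\sigma_r(\alpha)=y^\alpha(\Lambda')$. □

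Consequently, replacing $y$ by $y^{\alpha(y)}$ preserves (9). It also preserves (7), except possibly for sets that consist of $j+1$ leaves of $u$. Such sets exist only when $j<k$.

Denote the left sides of (7), (8), (9) at $y=y^\alpha$, $z=z^\beta$ by $\varphi_Q(\alpha)$, $\psi_Q(\beta)$, $\Phi_Q(\alpha,\beta)$. Let

$$A\subseteq[\alpha_0,1],\qquad B\subseteq[\beta_0,1],\qquad C\subseteq[\alpha_0,1]\times[\beta_0,1]$$

be the sets of parameters that satisfy (7), (8), (9), respectively. By Lemma 8, it suffices to prove

$$C\cap(A\times B)\ne\emptyset.\tag{10}$$

**Lemma 10.** *The sets $A$, $B$ and $C$ are nonempty. If $j>k$, then $C$ contains a point with $\alpha\in A$ and a point with $\beta\in B$.*

*Proof.* Branching at $u$ gives an admissible $y$ with

$$(1-x_u,\ x-x_ue_u-y)\in K(N_0^{j-1}(G_k)).\tag{11}$$

By Lemma 3(i), $y$ satisfies (7).

Suppose first that $j>k$. Branch at $v$ in the vector (11). The resulting $z$ is admissible because $v$ has only $k+1\le j$ neighbours, and Lemma 3(i) at level $j-2$ gives (9). By Lemma 9 and its mirror image, $\alpha(y)\in A$ and $(\alpha(y),\beta(z))\in C$. The other assertion follows by symmetry. From now on assume $j<k$.

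*The sets $A$ and $B$.* Let $\Lambda$ consist of the $j+1$ largest leaves in $L_u$. The value $\varphi_\Lambda(\alpha_0)$ is $x_u$ if $\alpha_0=0$, and is $x(\Lambda)$ otherwise. In both cases it is at most one. Let $\alpha$ be the largest point of $[\alpha_0,\alpha(y)]$ with $\varphi_\Lambda(\alpha)\le1$. We show that $\alpha\in A$.

If $\alpha=\alpha(y)$, this follows from Lemma 9 and the choice of $\Lambda$. Otherwise $\varphi_\Lambda(\alpha)=1$, and (M1) shows in addition that $\varphi_Q(\alpha)\le1$ for all $Q\in\mathcal Q_{j+1}$ avoiding $p_1$. Let $\Lambda'$ arise from $\Lambda$ by replacing its smallest leaf with $p_1$. Then

$$\varphi_{\Lambda'}(\alpha)=x(\Lambda')\le1=\varphi_\Lambda(\alpha),$$

so $(x-y^\alpha)_{p_1}\le\alpha$. Now let $p_1\in Q\in\mathcal Q_{j+1}$. If $Q$ misses some $\ell\in L_u$ with $x_\ell>\alpha$, then $\varphi_Q(\alpha)\le\varphi_{Q-p_1+\ell}(\alpha)\le1$. If not, (M2) gives $\varphi_Q(\alpha)=x(Q)\le1$. Thus $A\neq\emptyset$, and $B\ne\emptyset$ by symmetry.

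*The set $C$.* Suppose that $C$ is empty. By Lemma 9, no admissible pair satisfies (9). The minimax theorem then gives a convex combination $q$ of incidence vectors of sets in $\mathcal Q_j$ such that

$$x_u+x_v+q^T(x-y'-z')>1\qquad\text{for all admissible }y',z'.$$

Let

$$\mu:=\max\Big\{\max_{i\in\Gamma(u)}q_i,\ \frac{q(\Gamma(u))}{j+1}\Big\}\le1,$$

and define $\nu$ at $v$ in the same way. Some admissible $y'$ has $q^Ty'=\mu x_u$: take either $x_ue_i$ or the constant $x_u/(j+1)$ on $\Gamma(u)$. The same holds at $v$. Therefore $a:=q+(1-\mu)e_u+(1-\nu)e_v$ satisfies $a^Tx>1$ and $a(W)\le j$.

Let $\Pi$ be the convex hull of the incidence vectors of the independent sets of $H_k$ that have at most $j+1$ nodes in each of $\Gamma(u)$ and $\Gamma(v)$. We claim that $a\in\Pi$. On $\Gamma(u)+u$, choose $\{u\}$ with probability $1-\mu$. With probability $\mu$, choose a random subset of $\Gamma(u)$ of size at most $j+1$ with marginals $q_i/\mu$. This is possible because these marginals lie in $[0,1]$ and sum to at most $j+1$. Do the same at $v$. On each remaining edge, the values of $a$ sum to at most one, so they too are the marginals of a random independent set. Consecutive pieces share exactly one node. Gluing the distributions along these nodes proves the claim.

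Hence some vertex $a'$ of $\Pi\cap\{a:a(W)\le j\}$ satisfies $a'^Tx>1$. It is a convex combination, with positive coefficients, of two sets $Z,Z'$ that are equal or are adjacent vertices of $\Pi$.

These sets agree at some node $p_i$. Otherwise one would contain $I^\circ$ and the other $J$, giving $a'(W)>k-1\ge j$. If they differed at both $u$ and $v$, exchanging their parts beyond $p_i$ would give two other vertices of $\Pi$ with the same midpoint. This contradicts adjacency. By symmetry we may thus assume $a'_v\in\{0,1\}$.

On $W$, the bounds, the edge inequalities and the inequality $a(W)\le j$ form a system with consecutive ones in each row. This system is totally unimodular. So $a'$ restricted to $W$ is a convex combination of sets in $\mathcal Q_j$. If $a'_v=1$, these sets avoid $\Gamma(v)$ and we add $v$ to each of them. In either case, (11) and Lemma 3(i) give

$$a'^T(x-x_ue_u-y)\le1-x_u.$$

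Since $y$ is admissible and $a'\in\Pi$, we also have $a'^T(x_ue_u+y)\le x_u$. Thus $a'^Tx\le1$, a contradiction. □

### 3.3 Agreement below and above level $k$

By (M1) and (M2), $A$ and $B$ are intervals, say $A=[\alpha_-,\alpha_+]$ and $B=[\beta_-,\beta_+]$. We move a point of $C$ into their product by an exchange along an alternating path, as in a Kempe chain argument.

**Lemma 11.** *Let $\alpha\in[\alpha_0,1]$, and let $Q_1,Q_2\subseteq W$ be independent with $p_1\in Q_1\setminus Q_2$. Suppose that $Q_2$ meets $L_u$ and that some $\ell\in L_u\setminus Q_1$ has $x_\ell\ge\alpha$. Then there are independent sets $Q_1',Q_2'\subseteq W$ with $|Q_i'|=|Q_i|$ and $p_1\in Q_2'\setminus Q_1'$ such that*

$$(x-y^\alpha)(Q_1')+(x-y^\alpha)(Q_2')\ge(x-y^\alpha)(Q_1)+(x-y^\alpha)(Q_2).$$

*Their intersections with $\Gamma(v)$ are unchanged, unless $I^\circ\subseteq Q_1$ and $J^\circ\subseteq Q_2$. In that exceptional case, the only change on $\Gamma(v)$ is that $p_{2k-1}$ moves from the first set to the second.*

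*Proof.* Take the longest sequence $p_1\in Q_1,\ p_2\in Q_2,\ p_3\in Q_1,\ldots,p_r$, and move each of its nodes to the other set. Both sets remain independent by maximality. If $r$ is even, we are done. If $r$ is odd, also add $\ell$ to the first set and delete a leaf of $u$ from the second. The added leaf has weight $\alpha$, and the deleted leaf has weight at most $\alpha$. The set $\Gamma(v)$ is affected only when $r=2k-1$. □

**Lemma 12.** *Let $(\alpha,\beta)\in C$.*

(i) *If $\alpha>\alpha_+$, then $(\alpha_+,\beta)\in C$.*

(ii) *Suppose that $\alpha<\alpha_-$ and that $\Phi_Q(\alpha_-,\beta)>1$ for a set $Q\in\mathcal Q_j$. Then $Q$ contains $J^\circ$ and meets $L_u$. Moreover, some $Q_u\in\mathcal Q_{j+1}$ contains $I^\circ$ and satisfies $\varphi_{Q_u}>1$ on $[\alpha_0,\alpha_-)$.*

*Proof.* (i) The interval $A$ is defined by finitely many continuous monotone functions. So some $Q_2\in\mathcal Q_{j+1}$ has $\varphi_{Q_2}(\alpha_+)=1$ and $\varphi_{Q_2}>1$ on $(\alpha_+,1]$. By (M1) and (M2), $Q_2$ avoids $p_1$ and meets $L_u$.

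Suppose that $\Phi_{Q_1}(\alpha_+,\beta)>1$ for some $Q_1\in\mathcal Q_j$. Since $\Phi_{Q_1}(\alpha,\beta)\le1$, the set $Q_1$ contains $p_1$ and misses some $\ell\in L_u$ with $x_\ell>\alpha_+$. Apply Lemma 11 at $\alpha_+$. Even in the exceptional case we have $z^\beta(Q_1')\le z^\beta(Q_1)$, so

$$\Phi_{Q_1'}(\alpha_+,\beta)+\varphi_{Q_2'}(\alpha_+)>2.$$

The second term is at most one since $\alpha_+\in A$. By (M1), the first is at most $\Phi_{Q_1'}(\alpha,\beta)\le1$. This is a contradiction.

(ii) Choose $Q_u\in\mathcal Q_{j+1}$ with $\varphi_{Q_u}(\alpha_-)=1$ and $\varphi_{Q_u}>1$ on $[\alpha_0,\alpha_-)$. It contains $p_1$ by (M1). It misses some $\ell\in L_u$ with $x_\ell\ge\alpha_-$, since otherwise (M2) would make $\varphi_{Q_u}$ constant near $\alpha_-$. Since $\Phi_Q(\alpha,\beta)<\Phi_Q(\alpha_-,\beta)$, the set $Q$ avoids $p_1$ and meets $L_u$.

Apply Lemma 11 at $\alpha_-$ with $Q_1=Q_u$ and $Q_2=Q$. Outside the exceptional case we would obtain

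$$\varphi_{Q_1'}(\alpha_-)+\Phi_{Q_2'}(\alpha_-,\beta)>2.$$

But the first term is at most one, and by (M2) the second is at most $\Phi_{Q_2'}(\alpha,\beta)\le1$. Hence $I^\circ\subseteq Q_u$ and $J^\circ\subseteq Q$. □

*Proof of Theorem 5.* Claims 6 and 7 settle level $k$, and levels $0$ and $1$ were discussed in the introduction. It remains to prove (10).

**Case 1: $j<k$.** A set $Q$ as in Lemma 12(ii) would have at least $|J^\circ|+1=k$ nodes, so there is none in $\mathcal Q_j$. Take any point of $C$. By Lemma 12 we stay in $C$ when we replace $\alpha$ by the nearest point of $A$. By the mirror image of that lemma, we may then replace $\beta$ by the nearest point of $B$. This proves (10).

**Case 2: $j>k$.** Suppose that (10) fails. By Lemma 12(i) and its mirror image,

$$\text{no point of } C \text{ has both } \alpha\ge\alpha_- \text{ and } \beta\ge\beta_-.\tag{12}$$

Hence one of the two points in Lemma 10 has $\alpha\ge\alpha_-$, and the other has $\alpha<\alpha_-$. Some convex combination $(y,z)$ of the two corresponding pairs of vectors therefore has

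$$y_{p_1}=\eta:=y^{\alpha_-}_{p_1}.$$

This pair is admissible and satisfies (9). As $j>k$, the vector $y^\alpha$ is determined by its entry at $p_1$, so $y^{\alpha(y)}=y^{\alpha_-}$. By Lemma 9, $C$ contains a point $(\alpha_-,\beta')$, and (12) gives $\beta'<\beta_-$. In the same way, $C$ contains a point $(\alpha',\beta_-)$ with $\alpha'<\alpha_-$.

By symmetry assume $\alpha_-\ge\beta_-$. By (12), some $Q\in\mathcal Q_j$ has $\Phi_Q(\alpha_-,\beta_-)>1$. Choose it with $|Q\cap L_v|$ smallest. Lemma 12(ii) and its mirror image show that $Q$ contains $J^\circ$ and meets $L_v$. In particular, $p_1,p_{2k-1}\notin Q$. They also give sets $Q_u,Q_v\in\mathcal Q_{j+1}$, both containing $I^\circ$, with

$$\varphi_{Q_u}>1\ \text{ on }[\alpha_0,\alpha_-),\qquad \psi_{Q_v}>1\ \text{ on }[\beta_0,\beta_-).\tag{13}$$

The set $Q$ contains every $\ell\in L_u$ with $x_\ell>\alpha_-$. Otherwise we could exchange a leaf of $v$, of weight at most $\beta_-$, for a leaf of weight $\alpha_-$. Thus $y^{\alpha_-}(Q)=x_u-\eta$, and the inequality $\Phi_Q(\alpha_-,\beta_-)>1$ becomes

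$$\eta+x_v+(x-z^{\beta_-})(Q)>1.\tag{14}$$

We contradict (14) by branching at $p_1$. This gives $c_0,c_2\ge0$ with $c_0+c_2\le x_{p_1}$ such that

$$\big(1-x_{p_1},\ x-x_{p_1}e_{p_1}-c_0e_u-c_2e_{p_2}\big)\in K(N_0^{j-1}(G_k)).\tag{15}$$

First branch at $u$ in (15). The resulting vector vanishes at $p_1$, because the vector (15) does. Its entries sum to at most $x_u-c_0$, because $j>k$. Adding $c_0e_{p_1}$ to it gives an admissible $\hat y$.

Let $Q'\in\mathcal Q_{j+1}$ contain $p_1$. Then $Q'-p_1$ has at most $j$ nodes and avoids $p_2$, so Lemma 3(i) at level $j-2$ gives

$$x_u+(x-\hat y)(Q')\le1.$$

By Lemma 9, $\varphi_{Q_u}(\alpha(\hat y))\le1$. So (13) yields $\alpha(\hat y)\ge\alpha_->\alpha_0$. The minimality of $\alpha(\hat y)$ now implies

$$c_0=y^{\alpha(\hat y)}_{p_1}\ge\eta.\tag{16}$$

Next branch at $v$ in (15) instead. Since $j>k$, this gives an admissible $\hat z$. Using Lemma 3(i) at level $j-2$, together with $x_{p_1}-c_2\ge c_0$, we obtain

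$$x_v+(x-\hat z)(Q')\le1\qquad\text{if } p_1\in Q'\in\mathcal Q_{j+1},$$

$$c_0+x_v+(x-\hat z)(Q')\le1\qquad\text{if } p_1\notin Q'\in\mathcal Q_{j}.$$

The mirror image of Lemma 9 changes sets only inside $L_v$. So both families of inequalities remain true with $z^{\beta(\hat z)}$ in place of $\hat z$. The first family, applied to $Q_v$, gives $\beta(\hat z)\ge\beta_-$ by (13). Now (16), the mirror image of (M1), and the second family give

$$\eta+x_v+(x-z^{\beta_-})(Q)\le c_0+x_v+(x-z^{\beta(\hat z)})(Q)\le1.$$

This contradicts (14) and completes the proof. □

## 4 Gap sequences and ranks

*Proof of Theorem 1.* If $S$ is empty, take a single node. Otherwise take disjoint copies of $G_k$ for $k\in S$, choose one node in each, and identify the chosen nodes. The resulting graph $G$ is connected and has $1+4\sum_{k\in S}k$ nodes. It is perfect, since gluing at a node preserves perfection.

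By Lemma 2, each relaxation of $G$ is determined by the corresponding relaxations of the graphs $G_k$. It also projects onto each of them, since a point can be extended by zeros. So two relaxations of $G$ are equal exactly when they are equal for every $G_k$ with $k\in S$. Theorem 5 finishes the proof. □

The equalities between and just after the prescribed levels are not caused by convergence. For $j\ge 1$, Proposition 4 with $\xi=0$ puts the constant vector $1/(j+2)$ in $\mathrm{SA}^j(G_k)$. This vector violates $x(I)\le1$ when $j<3k-2$. On the other hand, $G_k$ is perfect with clique number $3k$, so Lemma 3(i) gives $N_0^{3k-2}(G_k)=\mathrm{STAB}(G_k)$. Hence, for nonempty $S$, all three sequences for the graph in Theorem 1 first reach the stable set polytope at level $3\max S-2$.

**Corollary 13.**

(i) *A set of nonnegative integers has the form $\{j:g_j(G)>1\}$ for some graph $G$ if and only if it is finite and contains neither $0$ nor $1$. The same holds within the class of connected perfect graphs.*

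(ii) *There are infinitely many perfect graphs that violate the $N$-$N_0$ Conjecture while all their proper induced subgraphs satisfy it.*

*Proof.* Part (i) follows from Theorem 1 and the restriction on $\mathcal D(G)$ noted in the introduction.

For (ii), the relaxations of an induced subgraph $G'$ of $G$ are the coordinate projections of those of $G$. This follows by restricting certificates and by padding them with zeros. Hence $\mathcal D(G')\subseteq\mathcal D(G)$. A minimal induced counter-example $G'$ in $G_k$ therefore has $\mathcal D(G')=\{k\}$, and different values of $k$ give different graphs. □

A graph with $k\in\mathcal D(G)$ has more than $k$ nodes, so the size of $G_k$ is optimal up to a factor of four. The point in Claim 6 also gives

$$g_k(G_k)\ge1+\frac1{3k(3k-1)}.$$

Corollary 13 determines where the gap can exceed one, but not which values it can take there. In particular, we do not know whether $g_k(G)$ can stay bounded away from one as $k$ grows, among graphs with $\mathcal D(G)=\{k\}$.
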